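# The Isoperimetric Problem for Grassmannian Hash Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Atev, Wright and Lerman hash a $d$-dimensional subspace of $\mathbb R^D$ by thresholding its angle with a random line. On average, such a hash separates nearby subspaces at a rate proportional to the perimeter of its cell. We ask whether some other set of the same measure has smaller perimeter. We answer this by computing the isoperimetric profile of the real Grassmannian up to a factor $1+o(1)$, as $d\to\infty$ with $D\ge 2d$, for all measures $e^{-O(D)}\le v\le 1/2$. The one-line cell is asymptotically optimal at measures $e^{-o(D)}$, but not at any fixed threshold below $\pi/4$. At small measures the optimum solves an explicit allocation problem over several lines, and in general it is not a multiple of the Gaussian profile. The main tool is a logarithmic Sobolev inequality in the singular values of the gradient.

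## 1. Introduction

What shape should a bucket of subspaces have? A good bucket holds a prescribed fraction of all subspaces and rarely cuts between two close ones. For small distances, this asks for a set of given measure and least perimeter in the Grassmannian. The hash of Wang et al. [1] supplies a candidate: the subspaces whose angle with a given line is at most $\theta_0$. They show that it is locality sensitive, using thresholds $\theta_0<\pi/6$. They do not compare it with other cells.

For $d=1$, Viana [2] solved the isoperimetric problem exactly. The minimizers are tubes around projective subspaces. For large $d$, the standard bound is the Lévy–Gromov inequality [3, 4], which uses only the Ricci curvature. At measure $1/2$ it gives perimeter about $0.399\sqrt D$. Adding the spectral gap, as in De Ponti and Mondino [5], gives about $0.454\sqrt D$. We know of no sharp result for large $d$.

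Two neighboring problems have been studied by the second variation and by integral identities: Gaussian isoperimetry for symmetric sets [6], and lower bounds on the average squared curvature of minimal hypersurfaces in spheres [7]. We use the second variation method of Bavard and Pansu, in the form given in [8], and the heat flow method of Bakry and Émery [9]. We pass from entropy to perimeter by an argument of Yu [10].

**Contributions.** For $d\to\infty$ and $D\ge2d$, we determine the least perimeter to first order at all measures $e^{-O(D)}\le v\le1/2$. At $v=1/2$ it is $\sqrt{D/\pi}\approx0.564\sqrt D$. We then give ranges of thresholds in which the cells of [1] do and do not attain it. We also show that the threshold $\arccos\sqrt{d/D}$ yields a hash family with the asymptotically best ratio between far and near separation. The new ingredient is a divergence identity which forces the Hessian of a function on the Grassmannian to be large, and so recovers what the Ricci bound loses.

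**Organization of this paper.** §2 fixes notation and recalls known facts. §3 states the theorems, and §4 states the estimates behind them. §5 lists what remains open. All proofs are in §6.

## 2. Problem Formulation and Preliminaries

**The Grassmannian.** Let $G=\mathrm G(D,d)$, $q=D-d\ge d\ge2$ and $m=dq=\dim G$. The distance $\mathrm{dist}_{\mathrm G}$ is the Euclidean norm of the vector of principal angles, and $\mu$ is the invariant probability measure. All limits are along arbitrary sequences with $d\to\infty$ and $D\ge2d$.

Orthonormal bases of $L$ and $L^\perp$ identify $T_LG$ with $\mathbb R^{q\times d}$. Parallel transport acts by $O(q)\times O(d)$. The curvature tensor is
$$R(X,Y)Z=(XY^T-YX^T)Z+Z(Y^TX-X^TY),\tag{1}$$
so the sectional curvature is nonnegative and $\mathrm{Ric}=D-2$. We write $|\cdot|$ for Hilbert–Schmidt norms and $E_{i\alpha}$ for matrix units.

Let $\mathrm{Per}$ denote perimeter divided by the total volume, and put
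$$I(v)=\inf\{\mathrm{Per}(A):\mu(A)=v\}.$$
The Gaussian profile is defined by $I_\gamma(\Phi(x))=\Phi'(x)$, where $\Phi$ is the normal distribution function. It satisfies $I_\gamma I_\gamma''=-1$, and $I_\gamma(v)\sim v\sqrt{2\log(1/v)}$ as $v\to0$.

**Hash Cells.** For a line $\ell$, the cell of [1] is
$$C_\theta=\{L:\mathrm{dist}_{\mathrm G}(\ell,L)\le\theta\}.$$
We allow every $\theta\in(0,\pi/2)$. The angle has unit gradient and density $g(\theta)\propto\sin^{q-1}\theta\cos^{d-1}\theta$, so $\mathrm{Per}(C_\theta)=g(\theta)$. Put $\bar\theta=\arccos\sqrt{d/D}$ and
$$V(\theta)=q\log\frac{\sin\bar\theta}{\sin\theta}+d\log\frac{\cos\bar\theta}{\cos\theta},$$
$$h=-V'=q\cot\theta-d\tan\theta,\qquad \lambda=V''=\frac q{\sin^2\theta}+\frac d{\cos^2\theta}.$$
On $(0,\bar\theta]$, $h$ decreases from $\infty$ to $0$. We regard $\lambda$ as a function of $h$ and define $\psi$ by $\psi(h(\theta))=V(\theta)$. Thus $\psi'(h)=h/\lambda(h)$. The allocation problem is
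$$\Psi(H)=\sup\Big\{\sum_{j=1}^k\psi(h_j):\ k\ge1,\ h_j\ge0,\ \sum_{j=1}^kh_j^2\le H^2\Big\}.\tag{2}$$

**Isoperimetric Regions.** We use the following known facts.

* **(F1)** $I$ is continuous, concave and symmetric about $1/2$, with $I(0)=0$. Each $v\in(0,1)$ has a minimizer $A$. Outside a closed set of dimension at most $m-8$, its boundary is a smooth hypersurface $\Sigma$. With $N$ the outer normal and $B=\nabla N$, the mean curvature $H_A=\operatorname{tr}B$ is constant. There are compactly supported smooth $\varphi_\varepsilon:\Sigma\to[0,1]$ with $\varphi_\varepsilon\to1$ pointwise and $\int_\Sigma|\nabla\varphi_\varepsilon|^2\to0$. See [8, §§2–3 and Remark 3.4].
* **(F2)** There are smooth functions $P_\varepsilon\ge I$ near $v$ with $P_\varepsilon(v)=I(v)$, $P_\varepsilon'(v)=H_A$ and
$$\limsup_{\varepsilon\to0}P_\varepsilon''(v)\le-\big(D-2+\operatorname{avg}_\Sigma|B|^2\big)/I(v).$$
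See [8, (3.5)–(3.7)].
* **(F3)** The $r$-neighborhood of a minimizer satisfies $\mu(A_r)\le v+I(v)\int_0^re^{H_At}\,dt$. This is the Heintze–Karcher inequality, as used in [3].
* **(F4)** $I\ge\sqrt{D-2}\,I_\gamma$. See [4].

## 3. The Best Cells

**Main Properties.** We begin with the profile.

**Theorem 3.1.** *Let $d\to\infty$ and $D\ge2d$.*

*(a) If $v$ stays in a compact subset of $(0,1)$, then $I(v)\sim\sqrt{2D}\,I_\gamma(v)$.*

*(b) If $v\to0$ and $\log(1/v)=O(D)$, then $I(v)\sim v\,\Psi^{-1}(\log(1/v))$.*

The upper bound in (b) comes from thresholding a weighted sum of the principal angles between $L$ and a fixed $k$-plane. The weights are proportional to the $h_j$ in (2).

Two cases are explicit. If $D=2d$, then (b) reads $I(v)\sim2v\sqrt{D\log(1/v)}$. If $D/d\to\infty$ and $\log(1/v)=\frac d2(x-1-\log x)$ with $x>1$ fixed, then
$$I(v)\sim v\sqrt{dD}\,\frac{x-1}{\sqrt x}.$$
As $x$ goes from $1$ to $\infty$, the limit of $I/(\sqrt D\,I_\gamma)$ moves from $\sqrt2$ to $1$.

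**Theorem 3.2.** *Let $d\to\infty$, $D\ge2d$ and $v=\mu(C_{\theta_0})\le1/2$.*

*(a) $\mathrm{Per}(C_{\theta_0})\sim I(v)$ if $\log(1/v)=o(D)$, and also if $\tan^4\theta_0\ge q/d$.*

*(b) If $\theta_0<\pi/4$ is fixed, then $\liminf\mathrm{Per}(C_{\theta_0})/I(v)>1$.*

**Algorithmic Implications.** A hash family is a jointly measurable random map $\chi:G\to\mathbb N$. Let $s$ be the probability that it separates two independent uniform subspaces, and put
$$\Lambda=\sup_{L\ne L'}\frac{\mathbb P[\chi(L)\ne\chi(L')]}{\mathrm{dist}_{\mathrm G}(L,L')}.$$
Pairs at distance $R$ then collide with probability at least $1-\Lambda R$.

**Theorem 3.3.** *As $d\to\infty$ with $D\ge2d$, every hash family satisfies*
$$\Lambda\ge(1-o(1))\,\frac2\pi\sqrt{\frac{2D}{d(D-d)}}\;s,$$
*where the $o(1)$ does not depend on the family. The family of [1] with threshold $\bar\theta$ has $s\to1/2$ and attains this bound.*

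So the form of the hash in [1] is optimal for this criterion, once its threshold is moved to $\bar\theta\ge\pi/4$.

## 4. Two Estimates from One Identity

For an operator $Y$ on $\mathbb R^{q\times d}$, write $Y_{j\beta,i\alpha}=\langle E_{j\beta},YE_{i\alpha}\rangle$. Its partial traces are
$$S(Y)_{ji}=\sum_\alpha Y_{j\alpha,i\alpha},\qquad T(Y)_{\beta\alpha}=\sum_iY_{i\beta,i\alpha}.$$
They satisfy $|S(Y)|\le\sqrt d\,|Y|$ and $|T(Y)|\le\sqrt q\,|Y|$. For a vector field $\xi$, the operator $\nabla\xi$ is $X\mapsto\nabla_X\xi$.

**Lemma 4.1.** *Let $\xi$ be a smooth vector field and $\eta$ a $C^1$ vector field. Define*
$$W_{i\beta}=\sum_{j,\alpha}\big(\eta_{j\beta}\nabla_{i\alpha}\xi_{j\alpha}-\eta_{j\alpha}\nabla_{i\alpha}\xi_{j\beta}\big).$$
*Then*
$$\operatorname{div}W=\langle S(\nabla\eta),S(\nabla\xi)\rangle-q(d-1)\langle\eta,\xi\rangle+e_1,\tag{3}$$
$$\langle W,\xi\rangle=\langle S(\nabla\xi),\eta\xi^T\rangle+e_2,\tag{4}$$
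*where $|e_1|\le|\nabla\eta||\nabla\xi|$ and $|e_2|\le|\xi||\eta||\nabla\xi|$. Exchanging rows and columns gives a second field, for which the same holds with $T$, $d(q-1)$ and $\eta^T\xi$.*

At fixed measure we apply this to the normal of a minimizer.

**Proposition 4.2.** *For every $M$ there is $C_M$ such that a minimizer with $|H_A|\le M\sqrt D$ has $\operatorname{avg}_\Sigma|B|^2\ge(1-C_M/\sqrt d)\,D$.*

At small measure we apply it along the heat flow. Put
$$w(h)=\max\Big\{\frac1{\lambda(h)},\frac1{2D}\Big\},\qquad\tilde\psi(h)=\int_0^ht\,w(t)\,dt.$$

**Proposition 4.3.** *For every $M$ there is $C_M$ with the following property. Let $f>0$ be a smooth probability density on $G$ with $|\nabla\log f|\le M\sqrt m$, and let $h_1,\dots,h_d$ be the singular values of $\nabla\log f$. Then*
$$\int f\log f\,d\mu\le\Big(1+\frac{C_M}{\sqrt d}\Big)\int f\sum_j\tilde\psi(h_j)\,d\mu .$$

## 5. Conclusion

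For large $d$, one random line gives an asymptotically optimal cell unless the cell is exponentially small in $D$. For fixed thresholds below $\pi/4$, several lines do strictly better. The results are asymptotic and do not identify exact minimizers. They do not cover bounded $d$ or measures below $e^{-O(D)}$. They concern the geometry of cells, and we make no claim about query time.

## 6. Appendix: Proofs

### 6.1. The allocation problem

Put $\zeta=d\tan\theta$. Then $\zeta+h=q\cot\theta$ and $\zeta(\zeta+h)=m$, so
$$\lambda=D+d+\frac{\zeta^2}d+\frac{h(\zeta+h)}q.\tag{5}$$
Substitute $h=2\sqrt m\sinh\tau$ and $e^{2\tau_0}=q/d$. Then $\zeta=\sqrt m\,e^{-\tau}$ and
$$\lambda=4\sqrt m\,\cosh\tau\,\cosh(\tau-\tau_0).\tag{6}$$
Hence $\lambda\ge D$ and $\lambda(0)=2D$. The function $\lambda$ decreases in $h$ until $\tau=\tau_0/2$, that is, until $\tan^4\theta=q/d$. Also $\lambda\le2D$ exactly when $\tau\le\tau_0$, that is, when $\theta\ge\pi/4$, or $h\le q-d$.

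The derivative of $\psi$ with respect to $h^2$ is $1/(2\lambda)$. Adding many tiny entries to a sequence in (2), or scaling a sequence down, therefore gives
$$\frac{H'^2-H^2}{4D}\le\Psi(H')-\Psi(H)\le\frac{H'^2-H^2}{2D}\qquad(H\le H').\tag{7}$$
In particular, $\Psi(H')\sim\Psi(H)$ if and only if $H'\sim H$.

For $h\le q-d$ we have $\tilde\psi=\psi$. For larger $h$,
$$\tilde\psi(h)=\psi(q-d)+\frac{h^2-(q-d)^2}{4D}.$$
The last term can be approached by tiny entries, so
$$\sum_j\tilde\psi(h_j)\le\Psi\Big(\big(\textstyle\sum_jh_j^2\big)^{1/2}\Big).\tag{8}$$

**Lemma 6.1.** *For $0<\delta\le1$, restricting (2) to $k\le1+4H^2/(\delta D)^2$ loses at most a factor $1+3\delta$. Hence $\Psi(H)\sim\psi(H)$ if $H=o(D)$. If $\tan^4\theta\ge q/d$ and $\theta\le\bar\theta$, then $\Psi(h(\theta))=\psi(h(\theta))$.*

*Proof.* The function $\lambda_0=D+d+\zeta^2/d$ decreases in $h$. By (5), $\lambda_0\le\lambda\le(1+3\delta)\lambda_0$ on $[0,\delta D]$. On that interval $\psi$ is therefore within a factor $1+3\delta$ of a convex function of $h^2$ that vanishes at $0$. Such a function is superadditive in $h^2$.

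While two entries are below $\delta D/2$, replace them by the root of the sum of their squares. At the end at most one entry is below $\delta D/2$, which gives the bound on $k$. In the last case of the lemma, $\lambda$ itself decreases on $[0,h(\theta)]$, so all entries can be merged without loss. ∎

**Lemma 6.2.** *Let $v=\mu(C_{\theta_0})$. If $v$ stays in a compact subset of $(0,1)$, then $\mathrm{Per}(C_{\theta_0})\sim\sqrt{2D}\,I_\gamma(v)$. Also $\mu(C_{\bar\theta})\to1/2$. If $v\to0$ and $\theta_0$ is bounded away from $0$, then*
$$\mathrm{Per}(C_{\theta_0})\sim v\,h(\theta_0),\qquad\log(1/v)\sim\psi(h(\theta_0))=O(D).$$
*The condition on $\theta_0$ holds whenever $\log(1/v)=O(D)$.*

*Proof.* The density $g$ is log-concave, and $g'/g=h-2\cot2\theta$. Since $\cos\bar\theta\gg D^{-1/2}$, we have $\lambda\sim2D$ and $\cot2\theta=o(\sqrt D)$ within distance $O(D^{-1/2})$ of $\bar\theta$. The density of $\sqrt{2D}(\theta-\bar\theta)$ therefore converges locally uniformly to the standard Gaussian density. This proves the first two claims.

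If $v\to0$, then $r=\bar\theta-\theta_0\gg D^{-1/2}$. On $[\theta_0/2,\bar\theta]$ we have $\lambda\asymp D$ and $g'/g=h+o(\sqrt D)$. Thus $h(\theta_0)\asymp Dr$ and $V(\theta_0)\asymp Dr^2$. Over a length $O(1/h(\theta_0))$, $g'/g$ changes by $o(h(\theta_0))$. With log-concavity this gives $v\sim g(\theta_0)/h(\theta_0)$. Since $g(\bar\theta)\asymp\sqrt D$, it follows that $\log(1/v)\sim V(\theta_0)$.

The last claim follows from $g(\theta)\le e^{O(D)}\sin^{q-1}\theta$. ∎

### 6.2. Proof of Lemma 4.1

The definition of $W$ is invariant under $O(q)\times O(d)$, so it defines a vector field and we may use the product rule in a frame that is parallel at the point.

In $\sum\nabla_{i\beta}W_{i\beta}$, the terms with a derivative on $\eta$ are $\langle S(\nabla\eta),S(\nabla\xi)\rangle$ and
$$e_1=-\sum\nabla_{i\beta}\eta_{j\alpha}\,\nabla_{i\alpha}\xi_{j\beta}.$$
After exchanging $\alpha$ and $\beta$ in the first of the remaining sums, the other terms are
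$$\sum\eta_{j\alpha}\big(\nabla_{i\alpha}\nabla_{i\beta}-\nabla_{i\beta}\nabla_{i\alpha}\big)\xi_{j\beta}=\sum\eta_{j\alpha}\big(R(E_{i\alpha},E_{i\beta})\xi\big)_{j\beta}.$$
By (1), the last factor is $\delta_{\alpha\beta}\xi_{j\beta}-\xi_{j\alpha}$. Summing over $\beta$ and $i$ gives $-q(d-1)\langle\eta,\xi\rangle$. This proves (3).

Formula (4) holds with $e_2=-\sum\xi_{i\beta}\eta_{j\alpha}\nabla_{i\alpha}\xi_{j\beta}$. Both error bounds follow from Cauchy–Schwarz. Formula (1) is symmetric under transposition, which gives the second field. ∎

### 6.3. Proof of Proposition 4.2

We may assume $\operatorname{avg}|B|^2\le D$. Extend $N$ near $\Sigma$ as the gradient of the signed distance. Then $\nabla_NN=0$ and $\nabla_NB=-B^2-R_N$, where $R_N=R(\cdot,N)N$ is positive semidefinite with trace $D-2$.

Apply Lemma 4.1 with $\xi=\eta=N$, and write $S=S(B)$ and $T=T(B)$. We have $\langle W,N\rangle=\operatorname{tr}(BK)$, where $KX=NN^TX-NX^TN$. The operator $K$ has norm at most $2$ and is parallel along $N$. Hence
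$$\langle\nabla_NW,N\rangle=-\operatorname{tr}\big((B^2+R_N)K\big)=O(|B|^2+D).$$
Subtracting this from (3) gives
$$\operatorname{div}_\Sigma W=|S|^2-m+O(|B|^2+D).$$

The divergence theorem gives $\int_\Sigma\operatorname{div}_\Sigma(\varphi_\varepsilon W)=H_A\int_\Sigma\varphi_\varepsilon\langle W,N\rangle$. Since $B$ and $W$ are in $L^2(\Sigma)$, we may let $\varepsilon\to0$. By (4), $|\langle W,N\rangle|\le2\sqrt d\,|B|$. We obtain
$$\operatorname{avg}|S|^2=m+O_M(D\sqrt d),$$
and in the same way $\operatorname{avg}|T|^2=m+O_M(D\sqrt q)$.

Project $B$ onto three mutually orthogonal spaces of operators: left multiplications by traceless matrices, right multiplications by traceless matrices, and scalars. This gives
$$|B|^2\ge\frac{|S|^2}d+\frac{|T|^2}q-\frac{H_A^2}m.$$
Averaging yields $\operatorname{avg}|B|^2\ge q+d-O_M(D/\sqrt d)$. ∎

### 6.4. Proof of Proposition 4.3

Constants in this proof depend only on $M$. For a function $u$ on $[0,M\sqrt m]$, put $\|u\|=\sup|u|+\sqrt m\sup|u'|$.

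By (6), $|\lambda'|\le\lambda/\sqrt m$, and
$$(h/\lambda)'=\lambda^{-1}\big(\operatorname{sech}^2\tau+\tanh\tau\,\tanh(\tau_0-\tau)\big).$$
The bracket is at least $1/(1+M^2/4)$ when $\tau\le\tau_0$ and $h\le M\sqrt m$. Hence, on $[0,M\sqrt m]$,
$$w\ge1/\lambda,\qquad\|w\|=O(1/D),\qquad(hw)'\ge c/D.\tag{9}$$
If $q>d$, then $w$ has one convex corner, at $q-d$. Rounding it from above on an arbitrarily short interval preserves (9), with uniform constants. By passing to the limit afterwards, we may assume that $w$ is $C^1$.

Put $\xi=\nabla\log f$, $B=\nabla\xi$, $S=S(B)$, $T=T(B)$ and
$$\mathcal E=|B|^2+D|\xi|^2.$$
Let $\mathbb E$ denote integration against $f\,d\mu$. We write $\simeq$ and $\gtrsim$ for equality and inequality up to an error $O\big(\mathbb E\,\mathcal E/(D\sqrt d)\big)$. The gradient bound gives
$$|\xi|^2|B|=O(\sqrt d\,\mathcal E),\qquad|\xi|^4=O(d\,\mathcal E).\tag{10}$$

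**Step 1: functions of the gradient.** At a given point choose bases in which $\xi=\sum_{j\le d}h_jE_{jj}$, and put $h_j=0$ for $j>d$. For $u\in C^1$, write $u_j=u(h_j)$ and $\xi_u=\sum u_jh_jE_{jj}$.

Apply the Daleckii–Krein formula [11, Theorem V.3.3] to the odd function $h\,u(|h|)$ and the matrix $\begin{pmatrix}0&\xi\\ \xi^T&0\end{pmatrix}$. It shows that $\xi\mapsto\xi_u$ is $C^1$. Its derivative $\mathcal U$ is symmetric, with the following eigenvalues:

* $(h_ju_j\mp h_lu_l)/(h_j\mp h_l)$ on $E_{jl}\pm E_{lj}$, for $j<l\le d$, read as a limit when the denominator vanishes;
* $(hu)'(h_j)$ on $E_{jj}$;
* $u_l$ on $E_{jl}$, for $j>d$.

The map commutes with $O(q)\times O(d)$, so $\nabla\xi_u=\mathcal UB$.

The eigenvalues indexed by $(j,l)$ differ from $u_j$ by at most $h_l\sup|u'|$, and from $u_l$ by at most $h_j\sup|u'|$. In particular $\|\mathcal U\|_{\rm op}=O(\|u\|)$, and
$$|(\mathcal UX)_{jl}-u_jX_{jl}|\le h_l\sup|u'|\,\big(|X_{jl}|+|X_{lj}|\big),$$
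where $X_{lj}=0$ if $j>d$. The same holds with $u_l$ and $h_j$ in place of $u_j$ and $h_l$.

Apply Cauchy–Schwarz over the index summed in the partial trace, and use $|\xi|\le M\sqrt m$. For every operator $Y$ we get
$$|S(\mathcal UY)-uS(Y)|+|T(\mathcal UY)-uT(Y)|=O(\|u\|\,|Y|).\tag{11}$$
Here $u$ acts as the diagonal matrix with entries $u_j$.

**Step 2: three identities.** Take $\eta=\xi_u$ in Lemma 4.1, and use $\mathbb E[\operatorname{div}W+\langle W,\xi\rangle]=0$. By (10) and (11), the error terms are $O(\|u\|\sqrt d\,\mathcal E)$ for the first field and $O(\|u\|\sqrt q\,\mathcal E)$ for the second. Thus, whenever $\|u\|=O(1/(dD))$,
$$\mathbb E\Big[\langle uS,S\rangle+\sum_ju_jh_j^2(S_{jj}-m)\Big]\simeq0.\tag{12}$$
The second field, with $u=w/q$, gives
$$\mathbb E\Big[\frac{\langle wT,T\rangle}q+\sum_j\frac{w_jh_j^2}q(T_{jj}-m)\Big]\simeq0.\tag{13}$$

For the third identity put $y=h^2w/q$, and let $\mathcal Y$ be the derivative of $\xi\mapsto\xi_y$. Let $\mathcal Y_0E_{jl}=(y_j+y_l)E_{jl}$. The eigenvalues of $\mathcal Y-\mathcal Y_0$ are
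$$\pm h_jh_l\,\frac{y_j/h_j\mp y_l/h_l}{h_j\mp h_l}\ \text{ on }E_{jl}\pm E_{lj},\qquad h_j^2(y/h)'(h_j)\ \text{ on }E_{jj},$$
and $0$ for $j>d$. The function $y/h$ vanishes at $0$ and has Lipschitz constant $O(1/(qD))$. Hence $|\mathcal Y-\mathcal Y_0|=O(|\xi|^2/(qD))$.

Now $\operatorname{div}\xi_y=\operatorname{tr}(\mathcal YB)$ and $\mathbb E[\operatorname{div}\xi_y+\langle\xi_y,\xi\rangle]=0$. With (10) this gives
$$\mathbb E\sum_j\frac{w_jh_j^2}q\big(S_{jj}+T_{jj}+h_j^2\big)\simeq0.\tag{14}$$

**Step 3: the Hessian term.** Let $\mathcal W$ be the derivative of $\xi\mapsto\xi_w$. By (9), $\mathcal W\succeq c/D$. Define $ZX=SX/d+XT/q$. Then $|Z|\le2|B|$, and every operator $Y$ satisfies
$$\langle Y,Z\rangle=\langle S(Y),S\rangle/d+\langle T(Y),T\rangle/q.$$
Also $S(2B-Z)=S-(\operatorname{tr}B/q)\,\mathrm{Id}$ and $T(2B-Z)=T-(\operatorname{tr}B/d)\,\mathrm{Id}$.

Expand $\langle B-Z,\mathcal W(B-Z)\rangle\ge0$ and use (11). We get
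$$\langle B,\mathcal WB\rangle\ge\langle\mathcal W(2B-Z),Z\rangle=\frac{\langle wS,S\rangle}d+\frac{\langle wT,T\rangle}q+O\Big(\frac{|B|^2}{D\sqrt d}+\frac{|\operatorname{tr}B|\,|B|}{D\sqrt m}\Big).$$
The integrated Bochner formula for the measure $f\,d\mu$ reads
$$\mathbb E(\operatorname{tr}B+|\xi|^2)^2=\mathbb E\big[|B|^2+(D-2)|\xi|^2-\langle B\xi,\xi\rangle\big].$$
With (10) it gives $\mathbb E(\operatorname{tr}B)^2=O(d\,\mathbb E\,\mathcal E)$. So the error above is admissible after integration. Eliminating $T$ by (13) and (14), we obtain
$$\mathbb E\langle B,\mathcal WB\rangle\gtrsim\mathbb E\Big[\frac{\langle wS,S\rangle}d+\sum_jw_jh_j^2\Big(d+\frac{S_{jj}+h_j^2}q\Big)\Big].\tag{15}$$

Put
$$\omega(h)=\frac{2\zeta/d+h/q}{2\zeta+h}=\frac1d-\Big(\frac1d-\frac1q\Big)\frac h{\sqrt{h^2+4m}}.$$
Then $\omega\le1/d$ and $\|\omega\|=O(1/d)$. Subtract (12), with $u=w\omega$, from the right side of (15). The squares $S_{ji}^2$ now have coefficients $w_j(1/d-\omega_j)\ge0$. After dropping those with $i\ne j$ or $j>d$, the integrand is $\sum_{j\le d}w_jP_{h_j}(S_{jj})$, where
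$$P_h(x)=\frac{x^2}d+h^2\Big(d+\frac{x+h^2}q\Big)-\omega(h)\big(x^2+h^2x-mh^2\big).$$
This polynomial is convex, and $P_h'(h\zeta)=0$ by the choice of $\omega$. By $\zeta(\zeta+h)=m$ and (5), its minimum is $P_h(h\zeta)=h^2(\lambda-D)$.

Since $w\lambda\ge1$, we conclude that
$$\mathcal D(f):=\mathbb E\Big[\langle B,\mathcal WB\rangle+(D-2)\sum_jw_jh_j^2\Big]\gtrsim\mathbb E|\xi|^2.$$
By (9), also $\mathcal D(f)\ge c'\,\mathbb E\,\mathcal E/D$. This absorbs the error:
$$\mathbb E|\xi|^2\le(1+C_M/\sqrt d)\,\mathcal D(f).\tag{16}$$

**Step 4: the heat flow.** Let $f_t=e^{t\Delta}f$. Since $\mathrm{Ric}\ge0$, we have $|\nabla f_t|\le e^{t\Delta}|\nabla f|$. So the bound on $|\nabla\log f_t|$ persists, and (16) applies to each $f_t$.

The function $\mathcal A(\xi)=\sum_j\tilde\psi(h_j)$ has gradient $\xi_w$ and Hessian $\mathcal W$. The field $\xi=\nabla\log f_t$ satisfies
$$\partial_t\xi=\Delta\xi-(D-2)\xi+2B\xi,$$
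where $\Delta$ is the connection Laplacian. The chain rule gives
$$(\partial_t-\Delta)\big(f_t\mathcal A(\xi)\big)=-f_t\big[\langle B,\mathcal WB\rangle+(D-2)\langle\xi_w,\xi\rangle\big].$$
Hence $\int_0^\infty\mathcal D(f_t)\,dt\le\int f\mathcal A(\nabla\log f)\,d\mu$. On the other hand,
$$\int f\log f\,d\mu=\int_0^\infty\!\!\int f_t|\nabla\log f_t|^2\,d\mu\,dt.$$
Integrating (16) in time finishes the proof. ∎

### 6.5. Proof of Theorem 3.1

**Part (a).** Lemma 6.2 gives the upper bound. For the lower bound, fix $0<c<\sqrt2$ and $\delta>0$, and put $J=\sqrt D\,(cI_\gamma-\delta)$. We show that $I\ge J$ for large $d$.

Otherwise $I-J$ has a negative minimum at some $v$. There $I_\gamma(v)>\delta/c$, so $v$ lies in a fixed compact subset of $(0,1)$. By (F2), a minimizer of measure $v$ has $H_A=J'(v)=O(\sqrt D)$, and $J''(v)\le P_\varepsilon''(v)$. Proposition 4.2 then gives
$$-\frac{c\sqrt D}{I_\gamma(v)}=J''(v)\le-\frac{(2-o(1))D}{I(v)}\le-\frac{(2-o(1))\sqrt D}{c\,I_\gamma(v)}.$$
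This contradicts $c^2<2$.

**Part (b), lower bound.** Put $a=\log(1/v)$, $H=\Psi^{-1}(a)$ and $b=I(v)/v$. By (7), $2Da\le H^2\le4Da$. Passing to subsequences, we may assume that either $a=O(d)$ or $a/d\to\infty$.

Suppose $a=O(d)$. We may assume $b\le H$, so $b=O(\sqrt m)$. We follow [10]. Let $A$ be a minimizer of measure $v$. Concavity of $I$ and (F2) give $H_A\le b$. Then (F3) gives $\mu(A_r)\le ve^{br}$.

Fix $\delta>0$. Let $x=(1+\delta)\,b\,\mathrm{dist}_{\mathrm G}(\cdot,A)$ and $f=e^{-x}/z$, where $z=\int e^{-x}d\mu$. Since $\mu(x\le t)\le ve^{t/(1+\delta)}$,
$$v\le z\le v(1+1/\delta),\qquad\int xe^{-x}d\mu\le\int_0^\infty te^{-t}\mu(x\le t)\,dt\le v(1+1/\delta)^2.$$
Therefore $\int f\log f\,d\mu\ge a-C_\delta$, while $|\nabla\log f|\le(1+\delta)b$. Apply Proposition 4.3 and (8) to $e^{t\Delta}f$, and let $t\to0$. This gives
$$a-C_\delta\le(1+o(1))\,\Psi\big((1+\delta)b\big).$$
Since $a\to\infty$ and $\delta$ is arbitrary, (7) gives $b\ge(1-o(1))H$.

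Suppose $a/d\to\infty$. Then $d=o(D)$ and $\sqrt m\ll H=O(D)$. Let $k\to\infty$ so slowly that $h=H/\sqrt k$ satisfies $\sqrt m\ll h\ll D$. By (5) and $\zeta\le m/h$, we have $\lambda\sim D$ on $[\varepsilon h,h]$ for each fixed $\varepsilon>0$. So $a\ge k\psi(h)\sim H^2/(2D)$. Thus $H\sim\sqrt{2Da}$, and (F4) gives $b\ge(1-o(1))H$.

**Part (b), upper bound.** If $a=o(D)$, take the cell $C_{\theta_0}$ of measure $v$. By Lemma 6.2 and its proof, $\psi(h(\theta_0))\sim a$ and $h(\theta_0)=o(D)$. Lemma 6.1 and (7) give $h(\theta_0)\sim H$, as required.

It remains to treat the case where $a/D$ has a positive limit. Fix $\varepsilon>0$. By (7) and Lemma 6.1, there are $c_\varepsilon>0$ and a bounded number of entries $h_1\ge\dots\ge h_k$ with
$$\sum h_j^2\le(1+\varepsilon)^2H^2,\qquad\sum\psi(h_j)\ge(1+c_\varepsilon)a.$$
Pass to a subsequence on which $k$ is constant and $d/D$ and all $h_j/D$ converge. Discard the entries with limit $0$, and call the vector of remaining limits $\hat h$.

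Let $\hat V=\lim V/D$, a convex function on $(0,\pi/2)$. Define $\theta_1^*\le\dots\le\theta_k^*$ by $-\hat V'(\theta_j^*)=\hat h_j$. Then $\hat a=\sum\hat V(\theta_j^*)$ exceeds $\lim a/D$.

Let $\theta_1\le\dots\le\theta_k$ be the principal angles between $L$ and a fixed $k$-plane. They are Lipschitz functions of $L$. Almost everywhere, $\nabla\theta_j=-y_jx_j^T$, where the $x_j\in L$ are the principal vectors and the $y_j\in L^\perp$ are orthonormal. These gradients are orthonormal, so
$$F=\sum_j\frac{\hat h_j}{|\hat h|}\,\theta_j$$
has unit gradient almost everywhere. The joint density of the angles is proportional to
$$\prod_{i<j}|\cos^2\theta_i-\cos^2\theta_j|\ \prod_j\sin^{q-k}\theta_j\cos^{d-k}\theta_j$$
(see [12]). Laplace's method therefore applies at speed $D$, with rate $\sum\hat V(\theta_j)$.

Let $t_0$ be the value of $F$ at $\theta^*$. By convexity, the rate is at least $\hat a$ on $\{F\le t_0\}$. At the point $\theta^*-\delta\hat h/|\hat h|$ it equals $\hat a+|\hat h|\delta+O(\delta^2)$. Hence, for small fixed $\delta$,
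$$\mu(F\le t_0)\le e^{-D\hat a+o(D)}\le v,\qquad\mu(F\le t_0-\delta)\ge e^{-D(\hat a+|\hat h|\delta+O(\delta^2))-o(D)}.$$
By the coarea formula, some $A=\{F\le t\}$ with $t\in[t_0-\delta,t_0]$ satisfies
$$\mathrm{Per}(A)/\mu(A)\le D\big(|\hat h|+O(\delta)+o(1)\big).$$
Since $\mu(A)\le v$ and $I(v)/v$ is nonincreasing, $b\le(1+\varepsilon+O(\delta)+o(1))H$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### 6.6. Proof of Theorem 3.2

If $v$ is bounded away from $0$, use Theorem 3.1(a) and Lemma 6.2. Otherwise pass to a subsequence with $v\to0$, and put $h_0=h(\theta_0)$. Under each hypothesis of the theorem, $\theta_0$ is bounded away from $0$. By Lemma 6.2, Theorem 3.1(b) and (7), the cell is asymptotically optimal exactly when $\Psi(h_0)\sim\psi(h_0)$. Lemma 6.1 now gives (a).

For (b), on $\theta<\pi/4$ we have
$$\lambda-2D=(1-\tan^2\theta)(q\cot^2\theta-d),\qquad h\ge q(\cot\theta-\tan\theta).$$
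So, by (8),
$$\Psi(h_0)-\psi(h_0)\ge\tilde\psi(h_0)-\psi(h_0)=\int_{\theta_0}^{\pi/4}h\Big(\frac\lambda{2D}-1\Big)\,d\theta\ge c(\theta_0)\,D,$$
with $c(\theta_0)>0$. Since $\psi(h_0)=O(D)$, the claim follows. ∎

### 6.7. Proof of Theorem 3.3

Pisier's $L^1$ Poincaré inequality [13], applied to half-lines, gives $I_\gamma(v)\ge\sqrt{8/\pi}\,v(1-v)$. Use Theorem 3.1(a) for moderate $v$, and (F4) for $v$ near $0$ or $1$. Uniformly in $v$, we get
$$I(v)\ge\kappa\,v(1-v),\qquad\kappa=(4-o(1))\sqrt{D/\pi}.$$

For $(L,X)$ uniform on the unit tangent bundle, put
$$\mathcal N_R(u)=\mathbb E\,|u(L)-u(\exp_L(RX))|\,/R.$$
Let $c_n$ be the mean absolute value of a coordinate on $\mathbb S^{n-1}$. Then $c_n\ge\sqrt{2/(\pi n)}$, with asymptotic equality. For smooth $u$, the coarea formula gives
$$\lim_{R\to0}\mathcal N_R(u)=c_m\int|\nabla u|\,d\mu\ge\frac{c_m\kappa}2\iint|u(L)-u(L')|\,d\mu\,d\mu.$$
The functional $\mathcal N_R$ is convex and rotation invariant, so it does not increase under convolution on $O(D)$. Smoothing the indicator of a measurable set $A$ in this way gives
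$$\liminf_{R\to0}\mathcal N_R(1_A)\ge c_m\kappa\,\mu(A)(1-\mu(A)).$$
Sum over the buckets of $\chi$, take expectations, and apply Fatou's lemma. The result is $2\Lambda\ge c_m\kappa s$, which is the lower bound.

Now take the family of [1] with threshold $\bar\theta$. By Lemma 6.2, $s\to1/2$ and $g(\bar\theta)\sim\sqrt{D/\pi}$. The separation probability is an invariant pseudometric. By subdividing geodesics, $\Lambda$ is at most its largest derivative at $0$ along a unit tangent vector $X$.

Write the random line as $\cos\theta\,x+\sin\theta\,y$, with $x$ and $y$ independent uniform unit vectors in $L$ and $L^\perp$. Along $X$, its angle with $L$ changes at rate $-y^TXx$. The derivative in question is therefore
$$g(\bar\theta)\,\mathbb E|y^TXx|=g(\bar\theta)\,c_q\,\mathbb E|Xx|\le\frac{g(\bar\theta)\,c_q}{\sqrt d}\sim\frac1\pi\sqrt{\frac{2D}m}.$$
This matches the lower bound at $s=1/2$. ∎
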